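# A Phase Transition in Feature Selection with Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature selection by penalized mutual information is known to be tractable for independent features. We show that it remains tractable under weak dependence, for every target variable, if the penalty may be stretched by a constant factor. For Ising features of maximum degree $\Delta$ and interaction strength $\beta$, this holds whenever $(\Delta-1)\tanh\beta<1$. The condition is sharp: when $(\Delta-1)\tanh\beta>1$, even a factor $n^{1-\eta}$ requires $\exp(n^{\Omega(1)})$ queries, although a factor equal to the number $n$ of features is trivial.

## I. Introduction

Feature selection asks for a small set of input variables that retains most of what the inputs say about a target variable. Mutual information is a natural criterion [1], since it assumes nothing about how the target depends on the features. This generality makes the search hard even when the mutual information can be evaluated. Features can be redundant, so that one loses its value once another is selected. They can also be synergistic, so that a group is valuable although none of its members is.

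Chan, Al-Bashabsheh, Zhou and Liu [2] observed that synergy alone is no obstacle. For independent features, the mutual information is supermodular. The problem with a penalty per feature is then solved in polynomial time by the principal partition (PP) [3], [4], and they proved it dual to a data clustering problem. They left open what can be done for dependent features, and for other costs such as entropy.

The other guarantees we know of restrict the target or keep the independence. Greedy selection works when the features are conditionally independent given the target [5], or when the submodularity ratio is bounded away from zero [6]. El Halabi and Jegelka [7] showed that the subgradient method for submodular minimization tolerates violations of submodularity by a bounded ratio. Submodular minimization was applied to arbitrary Boolean targets under the uniform distribution in [8]. Recent learning algorithms for high-temperature graphical models [9], [10] treat restricted classes of targets, such as constant-depth circuits. In general, the objective is a difference of submodular functions, a class that is inapproximable in the worst case [11].

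In this work, we allow an arbitrary target and ask how much dependence among the features can be tolerated. We give a deterministic polynomial-time algorithm that ranks the features using only approximate values of the mutual information. For weakly dependent features and every penalty, some prefix of the ranking does as well as any set that is charged a constant multiple of that penalty. The constant does not depend on the target or on the number of features, and it equals one under independence. For Ising models, the guarantee holds up to the uniqueness threshold of the regular tree. Beyond the threshold, we prove unconditionally that the trivial guarantee is essentially the best possible.

The same threshold is known to govern approximate counting [12]–[14], and our lower bound borrows Sly's idea of using the phase of a random graph as a variable [13]. The hardness here has a different source, however. It persists when the distribution of the features is known and computation is free. The positive result rests on an inequality for the terms of the chain rule, whose proof uses couplings in the manner of Marton [15].

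## II. Motivation

Let $X_1,X_2$ be uniform signs with correlation $t\in(0,1)$. Let $X_3,X_4$ be uniform signs independent of each other and of $(X_1,X_2)$. Put
$$Y=(X_1,\;X_3X_4),\qquad f(B)=I(Y\wedge X_B),$$
where $I(\cdot\wedge\cdot)$ is mutual information. Logarithms are natural throughout. With $\iota=I(X_1\wedge X_2)>0$,
$$f(\{2\})=\iota,\quad f(\{1\})=f(\{1,2\})=\log2,\quad f(\{3\})=f(\{4\})=0,\quad f(\{3,4\})=\log2 .$$
The value of feature 2 falls to zero once feature 1 is selected, and the value of feature 4 rises from zero once feature 3 is selected. Hence supermodularity and submodularity both fail by an infinite ratio, however small $t$ is.

Now list the features in some order, and credit each with the information it adds to its predecessors. For independent features, the information in a set never exceeds its total credit. This is what certifies optimality in submodular minimization. In the example, an order starting with $2,1$ credits feature 1 with only $\log2-\iota<f(\{1\})$. The missing credit has gone to its neighbor, feature 2.

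We will show that this is all that can go wrong under weak dependence: *the information in a set can be recovered from the credits of a constant number of features per member.* Under strong dependence, the credit can instead be spread over almost all the features.

## III. Feature Selection Formulation

Let $X=X_U$, with $|U|=n$, be features over an alphabet of size $q\ge2$. Let $Y$ be any discrete random variable jointly distributed with $X$. As in [2], define for $\gamma\geq0$
$$f(B):=I(Y\wedge X_B),\qquad f_\gamma(B):=f(B)-\gamma|B| .$$
A *$\zeta$-oracle* returns, for any $B\subseteq U$, a number within $\zeta$ of $f(B)$.

**Definition 1.** For $C\ge1$, a set $A\subseteq U$ is a *$(C,\epsilon)$-solution at $\gamma$* if
$$f(A)-\gamma|A|\;\ge\; f(B)-C\gamma|B|-\epsilon\qquad\text{for all }B\subseteq U. \tag{1}$$
We call $C$ the *stretch*.

For independent features, the $(1,0)$-solutions are the elements of the PP. Stretch $n$ is always achieved by the better of $\emptyset$ and $U$. Stretch 1 is NP-hard as soon as any fixed amount of dependence is allowed (Appendix D).

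No factor multiplies the information in (1), and so (1) implies two more familiar guarantees. First, $A$ minimizes the loss plus penalty $I(Y\wedge X_U|X_A)+\gamma|A|$ within a factor $C$, up to the additive $\epsilon$. Second, for $k\ge1$ and $\eta>0$, the choice $\gamma=\eta/(Ck)$ gives
$$f(A)\ge\max_{|B|\le k}f(B)-\eta-\epsilon,\qquad |A|\le Ck\,\frac{H(Y)+\epsilon}{\eta}. \tag{2}$$
The size bound is (1) with $B=\emptyset$. Thus $O(k)$ features capture nearly as much as the best $k$ features, even if the latter explain only a small part of $Y$.

For an order $\pi$ of $U$, let $X_{<i}$ denote the features before $i$, and define the *credit*
$$d_i^\pi:=I(Y\wedge X_i|X_{<i}).$$
The following scores take the place of the PP. We write $\rho(A)=\sum_{i\in A}\rho_i$.

**Proposition 1.** *Let $\epsilon\in(0,1)$, and let $(X,Y)$ have any distribution. Given an $\frac{\epsilon}{6n}$-oracle, a deterministic algorithm finds, in time polynomial in $n$, $\log q$ and $1/\epsilon$, scores $\rho_i\geq0$ and orders $\pi_1,\dots,\pi_T$ such that:*

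*(a) each $\pi_s$ lists the features by non-increasing score;*

*(b) $\frac1T\sum_s d_i^{\pi_s}\le\rho_i$ for every $i$;*

*(c) for every $\gamma$, the set $A_\gamma:=\{i\mid\rho_i>\gamma\}$ satisfies $f(A_\gamma)\ge\rho(A_\gamma)-\epsilon$.*

*Proof.* See Appendix A. ∎

In the example of Section II, the orders $(1,3,4,2)$ and $(1,4,3,2)$ satisfy (a)–(c) with $\rho=(1,0,\frac12,\frac12)\log2$. For supermodular $f$ and $\epsilon=0$, such scores are given by Fujishige's lexicographically optimal base [3]. The point of Proposition 1 is that they can be found without supermodularity. It remains to determine what they certify.

## IV. Dependence Formulation

We use an entrywise form of coupling independence (see [16]). It concerns the features only.

**Definition 2.** The features are *$(\alpha,b)$-weakly dependent*, where $b>0$, if $P_X$ has full support and the following hold.

1. $\Pr(X_i=a\mid X_S=x_S)\ge b$ for all $S\subseteq U$, $i\notin S$, $x_S$ and $a$.
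2. There is a non-negative matrix $\Gamma$ with unit diagonal, whose off-diagonal entries sum to at most $\alpha$ in each row and each column, with the following property. For all $S$, $i\notin S$, $x_S$, $a$ and $a'$, the laws of $X$ given $(X_S,X_i)=(x_S,a)$ and given $(X_S,X_i)=(x_S,a')$ have a coupling $(X,X')$ with
$$\Pr(X_j\ne X_j')\le\Gamma_{ij}\qquad\text{for all }j. \tag{3}$$

In other words, changing one feature disturbs at most $\alpha$ others on average. Independent features have $\alpha=0$, but $\alpha$ need not be small.

For $\Delta\ge3$ and $\beta>0$, let $\mathcal I(\Delta,\beta)$ be the class of Ising models
$$P_X(x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_{i\in U}J_ix_i\Big),\qquad x\in\{\pm1\}^U,$$
where $(U,E)$ is a simple graph of maximum degree at most $\Delta$, and all interactions $J_{ij}$ and fields $J_i$ lie in $[-\beta,\beta]$.

**Proposition 2.** *Let $t=\tanh\beta$. If $(\Delta-1)t<1$, every model in $\mathcal I(\Delta,\beta)$ is $(\alpha,b)$-weakly dependent with*
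$$\alpha=\frac{\Delta t}{1-(\Delta-1)t},\qquad b=\frac1{1+e^{2(\Delta+1)\beta}}.$$
*Every Markov chain whose initial and transition probabilities are at least $p>0$ is $(2/p,\,p^2)$-weakly dependent.*

*Proof.* See Appendix B. ∎

## V. The Phase Transition

**Theorem 1.** *Suppose the features are $(\alpha,b)$-weakly dependent. For every target $Y$ and every $\gamma\ge0$, the set $A_\gamma$ of Proposition 1 is a $(C,\epsilon)$-solution at $\gamma$, where*
$$C=1+\frac{\alpha(1+\alpha)}{b}.$$

A single ranking therefore serves all penalties. The algorithm needs no knowledge of $\alpha$, $b$ or any underlying graph. For $\alpha=0$, we recover the optimal value of [2] up to $\epsilon$.

The theorem also covers the entropy cost proposed in [2]. Since $b|B|\le H(X_B)\le|B|\log q$, the set $A=A_{\gamma\log q}$ satisfies
$$f(A)-\gamma H(X_A)\ge f(B)-\frac{C\log q}{b}\,\gamma H(X_B)-\epsilon\qquad\text{for all }B.$$

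The converse holds even for algorithms that can also evaluate the target at inputs of their choice.

**Theorem 2.** *Suppose $(\Delta-1)\tanh\beta>1$. There is $c>0$ such that, for every large $n$, some $P_X\in\mathcal I(\Delta,\beta)$ on $n$ features has the following property. For every integer $k$ with $\log n\le k\le cn/\log n$, there is a random Boolean function $g$, with an $e^{-ck}$-oracle for the target $Y=g(X)$, such that:*

1. *there is always a set $B^*$ with $|B^*|\le(k\log n)/c$ and $H(Y|X_{B^*})\le n^{-2}$;*
2. *if a randomized algorithm knows $P_X$, makes at most $e^{ck}$ queries to the oracle and to $g$, and outputs $A$ with $|A|\le cn/\log n$, then with probability $1-o(1)$,*
$$f(A)=o(1)\qquad\text{while}\qquad f(B^*)=\log2-o(1).$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Fix $\Delta\ge3$ and $\beta>0$, and consider features from $\mathcal I(\Delta,\beta)$ with arbitrary targets.*

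1. *If $(\Delta-1)\tanh\beta<1$, then $(O(1),\epsilon)$-solutions can be found in time polynomial in $n$ and $1/\epsilon$ from an $\frac\epsilon{6n}$-oracle.*
2. *If $(\Delta-1)\tanh\beta>1$, then for every fixed $\eta\in(0,1)$, finding an $(n^{1-\eta},\frac12)$-solution with constant probability requires $\exp(n^{\Omega(1)})$ queries, even to an $\exp(-n^{\Omega(1)})$-oracle.*

*Proof.* The first part follows from Theorem 1 and Propositions 1 and 2. For the second, apply Theorem 2 with $k=\lceil n^{\eta/2}\rceil$, and take $\gamma=(\log n)/(cn)$. Every set larger than $cn/\log n$ has $f_\gamma<0$. Hence the output satisfies $f_\gamma(A)\le o(1)$ with probability $1-o(1)$, whereas $f(B^*)-n^{1-\eta}\gamma|B^*|=\log2-o(1)$. Since $\log 2>\frac12$, (1) fails. ∎

Before proving Theorem 1, we bound the credit that a feature can lose when a set $B$ is revealed first. Put
$$d_i^{\pi,B}:=I(Y\wedge X_i|X_{<i},X_B).$$

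**Proposition 3.** *Under Definition 2, for every target $Y$, order $\pi$, set $B$ and $i\notin B$,*
$$d_i^\pi-d_i^{\pi,B}\le\frac1b\sum_{j\in B}\ \sum_{l\ge i}\Gamma_{ji}\Gamma_{lj}\sqrt{d_i^\pi d_l^\pi}, \tag{4}$$
*where $l\ge i$ refers to the order $\pi$.*

For independent features, the right-hand side vanishes and (4) is supermodularity. In general, it is essential that only features no earlier than $i$ appear.

*Proof.* Number the features according to $\pi$, and define the random distributions
$$\mu_l=P_{X_l|X_{<l}},\qquad \nu_l=P_{X_l|X_{<l},Y},\qquad \mu_i^B=P_{X_i|X_{<i},X_B},\qquad \nu_i^B=P_{X_i|X_{<i},X_B,Y}.$$
Let $u_l=\nu_l-\mu_l$ and $\tau_l=\frac12\|u_l\|_1$. Pinsker's inequality gives $d_l^\pi\ge2\,\mathbb E\tau_l^2$.

By $\log w\le w-1$, followed by averaging over $X_i$ given $(X_{<i},X_B,Y)$,
$$d_i^\pi-d_i^{\pi,B}=\mathbb E\log\frac{\nu_i(X_i)\,\mu_i^B(X_i)}{\mu_i(X_i)\,\nu_i^B(X_i)}\le\mathbb E\sum_a\frac{u_i(a)}{\mu_i(a)}\,\mu_i^B(a). \tag{5}$$
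Fix a value $(x_{<i},y)$ of $(X_{<i},Y)$. This fixes $u_i$, $\mu_i$ and $\tau_i$, so the last sum in (5) becomes a function $\psi(X)$ of the coordinates $j\in B$ with $j>i$.

The values $u_i(a)/\mu_i(a)$ lie in $[-\tau_i/b,\tau_i/b]$. By (3), changing coordinate $j$ moves $\mu_i^B$ by at most $\Gamma_{ji}$ in total variation. Changing coordinates one at a time, we get
$$|\psi(x)-\psi(x')|\le\frac{2\tau_i}{b}\sum_{j\in B}\Gamma_{ji}\,\mathbf 1\{x_j\ne x'_j\}. \tag{6}$$

For $l\ge i-1$ and $x_{\le l}$ extending $x_{<i}$, let $M_l(x_{\le l})=\mathbb E[\psi(X)\mid X_{\le l}=x_{\le l}]$. This expectation is under $P_X$, without conditioning on $Y$. Then
$$M_n=\psi,\qquad M_{i-1}=\sum_au_i(a)=0,\qquad M_{l-1}(x_{<l})=\sum_a\mu_l(a)M_l(x_{<l},a).$$
By (3) and (6), the values of $a\mapsto M_l(x_{<l},a)$ lie in an interval of length $\frac{2\tau_i}b\sum_{j\in B}\Gamma_{ji}\Gamma_{lj}$. Therefore, for $l\geq i$,
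$$\mathbb E[M_l-M_{l-1}\mid X_{<l}=x_{<l},Y=y]=\sum_au_l(a)M_l(x_{<l},a)\le\frac{2\tau_i\tau_l}{b}\sum_{j\in B}\Gamma_{ji}\Gamma_{lj}.$$
Take expectations and sum over $l\ge i$. The left-hand sides telescope to the right-hand side of (5). Finally, $2\,\mathbb E[\tau_i\tau_l]\le\sqrt{d_i^\pi d_l^\pi}$ by the Cauchy–Schwarz and Pinsker inequalities. ∎

*Proof of Theorem 1.* Fix $B$. For every order, the chain rule gives $\sum_id_i^\pi=f(U)$ and $\sum_id_i^{\pi,B}=f(U)-f(B)$. Hence
$$f(B)=\sum_{i\in U}e_i,\qquad\text{where } e_i:=\frac1T\sum_s\big(d_i^{\pi_s}-d_i^{\pi_s,B}\big).$$
By (b), $e_i\le\rho_i$ for every $i$.

Now let $i\notin B$. If $l$ is no earlier than $i$ in at least one of the orders, then $\rho_l\le\rho_i$ by (a). For such $l$, (b) and the Cauchy–Schwarz inequality give
$$\frac1T\sum_s\sqrt{d_i^{\pi_s}d_l^{\pi_s}}\le\sqrt{\rho_i\rho_l}\le\rho_i.$$
Averaging (4) over the orders and using $\sum_l\Gamma_{lj}\le1+\alpha$, we conclude that $e_i\le w_i\rho_i$ for all $i\in U$, where
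$$w_i:=\begin{cases}1&i\in B,\\ \min\big\{1,\ \frac{1+\alpha}b\sum_{j\in B}\Gamma_{ji}\big\}&i\notin B.\end{cases}$$
These weights lie in $[0,1]$, and the bound on the row sums of $\Gamma$ gives $\sum_iw_i\le C|B|$. Thus
$$f(B)-C\gamma|B|\le\sum_iw_i(\rho_i-\gamma)\le\rho(A_\gamma)-\gamma|A_\gamma|\le f(A_\gamma)-\gamma|A_\gamma|+\epsilon,$$
where the last step is (c). ∎

## VI. Conclusion

The supermodularity behind the duality of [2] is destroyed by arbitrarily weak dependence, but the certificate it provides survives with a constant stretch. For bounded-degree Ising features, it survives up to the uniqueness threshold. There, the stretch achievable with polynomially many queries jumps from a constant to $n^{1-o(1)}$.

Like [2], the algorithm assumes that the mutual information can be evaluated, here only to inverse-polynomial accuracy. We have not addressed estimation from labeled samples alone, or optimized the running time. The lower bound allows the oracle an exponentially small error, and it uses interactions and fields of both signs. The critical point and the ferromagnetic model without fields remain open.

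## Appendix A. Proof of Proposition 1

The inner loop below is Blackwell's approachability procedure [17]. It can be viewed as a constructive form of Weber's theorem that the core of any game lies in the convex hull of its marginal vectors [18].

Put $\zeta=\epsilon/(6n)$, $R=1+\log q$ and $T=\lceil12n^3R^2/\epsilon^2\rceil$. Store the oracle answers, so that they define one function $\tilde f$, with $\tilde f(\emptyset)=0$. Let $\tilde d^\pi$ be the vector of increments of $\tilde f$ along $\pi$.

Given an order with prefixes $S_0,\dots,S_n$, let $F$ be the least concave majorant of $r\mapsto\tilde f(S_r)$. Assign the slope $F(r)-F(r-1)$ to the $r$th feature, and call the resulting vector $\tilde\rho$. A *layer* is a maximal set of features with equal slope. The majorant agrees with the data at the ends of its linear pieces, so
$$\tilde f(A)=\tilde\rho(A)\qquad\text{whenever }A=\{i\mid\tilde\rho_i>\gamma\}\text{ for some real }\gamma. \tag{A.1}$$
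All increments and slopes lie in $[-2\zeta,\log q+2\zeta]$, an interval of length at most $R$.

The algorithm is as follows.

1. Compute $\tilde\rho$ from an arbitrary order.
2. Set $z=0\in\mathbb R^U$, and repeat the following $T$ times.
   - Let $\pi$ list the features by non-increasing $\tilde\rho$, and within each layer by non-increasing $z$.
   - If a prefix $S$ of $\pi$ has $\tilde f(S)>\tilde\rho(S)+R/T$, recompute $\tilde\rho$ from $\pi$ and restart Step 2.
   - Otherwise, add $\tilde d^\pi-\tilde\rho$ to $z$.
3. Output the $T$ orders of the completed pass and the scores $\rho_i=\tilde\rho_i+5\epsilon/(6n)$.

At a restart, the sets in (A.1) are among the prefixes of the new order. The new majorant therefore dominates the old one, and exceeds it by more than $R/T$ at $|S|$. Since $\sum_rF(r)$ stays in an interval of length $n^2R$, there are at most $n^2T$ restarts. The running time is thus polynomial.

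Consider an iteration of the completed pass, and a layer listed as $i_1,\dots,i_p$. The partial sums $P_r$ of $\tilde d^\pi-\tilde\rho$ along the layer satisfy $P_r\le R/T$ and $P_p=0$, by (A.1). Since $\|z\|_\infty\le TR$, summation by parts gives
$$\sum_{r=1}^pz_{i_r}(\tilde d^\pi_{i_r}-\tilde\rho_{i_r})=\sum_{r<p}(z_{i_r}-z_{i_{r+1}})P_r\le\frac RT(z_{i_1}-z_{i_p})\le pR^2.$$
Summing over the layers, $\langle z,\tilde d^\pi-\tilde\rho\rangle\le nR^2$. So each iteration increases $\|z\|_2^2$ by at most $3nR^2$, and at the end
$$\|z/T\|_\infty\le R\sqrt{3n/T}\le\frac{\epsilon}{2n}.$$
Together with $|d_i^\pi-\tilde d_i^\pi|\le\epsilon/(3n)$, this proves (b), and hence $\rho_i\ge0$. Property (a) holds by construction. By (A.1), $f(A_\gamma)\ge\tilde\rho(A_\gamma)-\zeta\ge\rho(A_\gamma)-\epsilon$, which is (c). ∎

## Appendix B. Proof of Proposition 2

The argument for Ising models is the known coupling form [16] of Weitz's self-avoiding walk recursion [12]. Let $\Gamma^G_{ij}$ be the sum of $t^{\text{length}}$ over the self-avoiding paths from $i$ to $j$ in the graph $G$. This matrix is symmetric with unit diagonal. Its off-diagonal row sums are at most $\sum_{r\ge1}\Delta(\Delta-1)^{r-1}t^r=\alpha$. The value of $b$ follows because the field on a spin, given all other spins, is at most $(\Delta+1)\beta$ in absolute value.

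Conditioning deletes vertices and changes fields. It therefore suffices to prove (3) for $S=\emptyset$ and arbitrary fields, which we do by induction on the number of vertices.

The laws given $X_i=+1$ and $X_i=-1$ are Ising models on $G-i$ whose fields differ by $2J_{iv}$ at each neighbor $v$ of $i$. Pass from one to the other by changing one field at a time. When the field at $v$ changes, the marginal of $X_v$ moves in total variation by
$$\tfrac12|\tanh(u+J_{iv})-\tanh(u-J_{iv})|\le t$$
for some real $u$, and the law of the other spins given $X_v$ is unchanged. Couple $X_v$ optimally. If the two values agree, let all spins agree. Otherwise use the inductive coupling from $v$ in $G-i$. Gluing these couplings together, coordinate $j\ne i$ disagrees with probability at most $\sum_vt\,\Gamma^{G-i}_{vj}=\Gamma^G_{ij}$.

For a Markov chain, the probability of any value given all other coordinates is at least $p^2$. After conditioning, the parts on the two sides of $i$ are independent Markov chains running away from $i$. Each step from $x$ to $y$ has probability proportional to $P(x,y)w(y)$ or to $P(y,x)w(y)$, where $P$ is an original transition matrix and $w\ge0$. This probability is at least $p\,w(y)/\sum_{y'}w(y')$, whatever $x$ is. Two copies can thus be merged with probability $p$ at each step, and we may take $\Gamma_{ij}=(1-p)^{|i-j|}$. ∎

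## Appendix C. Proof of Theorem 2

Assume $(\Delta-1)\tanh\beta>1$. All constants depend only on $\Delta$ and $\beta$, and $h$ denotes the binary entropy function. We first construct small blocks of features, each with two phases. We then make the phases form a random codeword, and finally hide the target in a few of its coordinates.

The first lemma is a version of the known phase coexistence on random regular graphs (see [19]), with room left for external edges.

**Lemma C.1.** *There are $\theta,c_0>0$ such that, for every large even $m$, there is a simple graph on $m$ vertices with a list $v_1,\dots,v_M$ of vertices, called ports, satisfying the following. We have $\theta m\le M\le\Delta m$. The degree of each vertex plus its number of occurrences in the list is at most $\Delta$. Under the Ising model with all interactions $\beta$ and no fields,*
$$\Pr\Big(\Big|\sum_rX_{v_r}\Big|<\theta M\Big)\le e^{-c_0m}.$$

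*Proof.* For $p\in(0,1)$, define $\beta'$ by
$$e^{2\beta'}=\frac{p+(1-p)e^\beta}{p+(1-p)e^{-\beta}}.$$
Fix $p$ so small that $t'=\tanh\beta'$ satisfies $(\Delta-1)t'>1$. Whenever $Q_{a,r}(x,x')=\frac14(1+a(x+x')+rxx')$ is a distribution on $\{\pm1\}^2$, put
$$\Psi(a,r)=\frac\Delta2\big(\beta'r+H(Q_{a,r})\big)-(\Delta-1)\,h\Big(\frac{1+a}2\Big).$$

The partition function of a binary model with log-supermodular factors is at least its Bethe approximation [20, Corollary 4.2]. On a $\Delta$-regular graph with $m$ vertices and interactions $\beta'$, this says that the partition function is at least $\exp(m\max\Psi)$.

Now generate the graph by a uniform pairing of $\Delta m$ half-edges. At most $\exp(mh(\frac{1+a}2))$ configurations have average spin $a$. By Stirling's formula, each has average edge product $r$ with probability at most
$$m^{O(1)}\exp\Big(\frac{\Delta m}2\Big[H(Q_{a,r})-2h\Big(\frac{1+a}2\Big)\Big]\Big).$$
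The expected total weight of the configurations of type $(a,r)$ is therefore at most $m^{O(1)}e^{m\Psi(a,r)}$.

The function $\Psi(0,\cdot)$ is maximized at $t'$. Moreover, $\Psi$ is even in $a$, and
$$\partial_a^2\Psi(0,t')=\Delta-1-\frac\Delta{1+t'}>0.$$
By continuity and compactness, $\max_{|a|\le\theta_0}\Psi<\max\Psi$ for some $\theta_0>0$. There are polynomially many types, and the pairing is simple with probability bounded away from zero [21]. Markov's inequality thus yields a simple $\Delta$-regular graph $G$ on which the model with interactions $\beta'$ has $|\sum_vX_v|\ge\theta_0m$, except with probability $e^{-\Omega(m)}$.

Next, draw a configuration $x$ and a set $D$ of edges of $G$ jointly, with probability proportional to
$$p^{|D|}\prod_{uv\notin D}(1-p)e^{\beta x_ux_v}.$$
The marginal law of $x$ is the model on $G$ with interactions $\beta'$. Given $D$, its law is the model on $G-D$ with interactions $\beta$. Given $x$, the edges enter $D$ independently, those with equal end spins having probability $p_+=p/(p+(1-p)e^\beta)$. Hence $\sum_{uv\in D}(x_u+x_v)$ has conditional mean $p_+\Delta\sum_vx_v$.

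Put $\theta=p_+\theta_0/2$. By Hoeffding's inequality, this sum is at least $\theta\Delta m$ in absolute value, except with probability $e^{-\Omega(m)}$. Fix $D$ for which the same bound holds conditionally. Take the graph $G-D$, with the ends of the edges in $D$ as ports. Then $\theta\Delta m\le M=2|D|\le\Delta m$, as required. ∎

**Lemma C.2.** *There are arbitrarily small $K>0$ with the following property. To any three spins $x_1,x_2,x_3$ one can attach seven new spins of degree three, using one edge at each $x_i$ and interactions and fields in $[-\beta,\beta]$, so that summing over the new spins gives a factor proportional to $e^{Kx_1x_2x_3}$.*

*Proof.* The new spins are $s_1,s_2,s_3$, a center, and a triangle. Write $e_1=\sum_is_i$, $e_2=\sum_{i<j}s_is_j$ and $t=\tanh\beta$.

Join the center to each $s_i$ with interaction $\lambda\in(0,\beta/3)$, and give it the field $-\beta$. Summing over it gives
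$$2\cosh(-\beta+\lambda e_1)\propto\exp(a_1e_1+a_2e_2+a_3s_1s_2s_3).$$
All three coefficients tend to zero with $\lambda$. The coefficient $a_3$ is one eighth of a third difference of $\log\cosh$ with step $2\lambda$. So $a_3=\lambda^3(\log\cosh)'''(\xi)$ for some $\xi<0$, which is positive.

Join the $i$th vertex of the triangle to $s_i$ with interaction $\beta$. Give the three sides a common interaction $\lambda'$, and put $w=\tanh\lambda'$. Summing over the triangle gives a factor proportional to
$$1+t^2\frac{w+w^2}{1+w^3}\,e_2.$$
As $e_2\in\{3,-1\}$, this is proportional to $e^{a_2'e_2}$, where $a_2'$ covers a neighborhood of zero as $\lambda'$ varies. For small $\lambda$, choose $a_2'=-a_2$, and put the field $-a_1$ on each $s_i$. Only the factor $e^{a_3s_1s_2s_3}$ remains.

Finally, join $s_i$ to $x_i$ with interaction $\beta$. Summing over the $s_i$ gives the claim with $\tanh K=t^3\tanh a_3$. ∎

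**Lemma C.3.** *There is $\delta>0$ such that, for every large $n$, some model in $\mathcal I(\Delta,\beta)$ on $n$ features has the following structure. There are $N=\Theta(n/\log n)$ disjoint blocks of $O(\log n)$ features, a sign $\sigma_j$ determined by the $j$th block, and a code $\mathcal C\subseteq\{\pm1\}^N$ of size at least $e^{\delta N}$ and minimum distance at least $\delta N$. Moreover, $\Pr(\sigma\notin\mathcal C)\le n^{-3}$, and $\sigma$ is uniform on $\mathcal C$ given $\sigma\in\mathcal C$.*

*Proof.* For every large length divisible by six, there is a binary linear code of rate at least $\frac12$ and linear minimum distance in which each check involves six bits and each bit lies in three checks [22]. Split each check into four checks of three bits by introducing three partial sums as new bits, and discard redundant checks. In multiplicative notation, we obtain a code $\mathcal C$ of the required size and distance. It is defined by at most $N$ linearly independent checks $\sigma_a\sigma_b\sigma_c=1$, and each coordinate lies in at most three checks.

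Take $N$ independent copies of the model in Lemma C.1, and call their joint law $P_0$. Let $\sigma_j$ be the sign of the sum over the ports of block $j$, with ties decided by a fixed spin of the block. Flipping a block then flips $\sigma_j$.

Permute the ports of each block, and give each check containing the block its own segment of $s=\lfloor M/3\rfloor$ ports. For a check $e=\{a,b,c\}$, align its three segments to form $s$ triples. Let $S_e$ be the sum, over these triples, of the product of the three spins. Call $e$ *bad* if
$$\sigma_a\sigma_b\sigma_cS_e<\theta^3s/2.$$

Suppose the permutations are uniform and independent. Fix a configuration whose three port averages are at least $\theta$ in absolute value. Then $\sigma_a\sigma_b\sigma_cS_e$ has mean at least $\theta^3s$. Reveal the $3s$ relevant ports one at a time. A transposition changes $S_e$ by at most 4, so the martingale increments are at most 4. By Azuma's inequality, $e$ is bad with probability at most $e^{-\theta^6s/384}$. By Lemma C.1 and averaging, we can fix the permutations so that
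$$\sum_eP_0(e\text{ is bad})\le Ne^{-2c_1s}$$
for a constant $c_1>0$ and all large $m$.

Attach the spins of Lemma C.2 to every triple, with a constant $K\le c_1/18$. The model lies in $\mathcal I(\Delta,\beta)$, and the blocks now have the law
$$P\propto P_0\exp\Big(K\sum_eS_e\Big).$$
The three blocks of a check meet at most nine checks. Given the other blocks, their density with respect to $P_0$ is therefore at most $e^{18Ks}$. Hence $\sum_eP(e\text{ is bad})\le Ne^{-c_1s}$.

Since the checks are linearly independent, for each $e$ there is a set of blocks whose flipping negates $S_e$ and preserves every other $S_{e'}$. It also preserves $P_0$. Comparing each configuration with its image gives $P(S_e\le-u)\le e^{-2Ku}$ for $u>0$. A check that is violated by $\sigma$ and is not bad has $S_e\le-\theta^3s/2$. Thus
$$P(\sigma\notin\mathcal C)\le Ne^{-c_1s}+Ne^{-K\theta^3s}\le N^{-4}$$
for a suitable $m=\Theta(\log N)$.

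Flipping the blocks according to a codeword preserves $P$ and multiplies $\sigma$ by that codeword. This proves uniformity. The model has $\Theta(N\log N)$ spins. Take the largest admissible $N$ for which this number is at most $n$, and add isolated spins. ∎

We now prove Theorem 2 for the model of Lemma C.3. As in other oracle lower bounds [23], we compare a planted instance with one that has no planted set.

*The target.* For a labeling $\lambda:\mathcal C\to\{0,1\}$, let $g_\lambda(x)=\lambda(\sigma(x))$ if $\sigma(x)\in\mathcal C$, and $g_\lambda(x)=0$ otherwise. Let $R$ be a list of $k$ independent uniform coordinates in $\{1,\dots,N\}$, and let $\phi:\{\pm1\}^k\to\{0,1\}$ be a uniformly random function. The target is $Y=g_\lambda(X)$ for the *planted* labeling $\lambda(w)=\phi(w_R)$. All entropies below are for fixed $\lambda$.

Let $B^*$ be the union of the blocks in $R$. It has $O(k\log n)$ features and determines $Y$ except with probability $n^{-3}$. Fano's inequality gives the first claim of the theorem.

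For the second claim, put
$$\kappa=e^{-\delta k},\qquad \ell=\lceil\kappa^{-1/4}\rceil,\qquad L=\kappa^{-1/20},\qquad\zeta=\kappa^{1/20}.$$
Choose $c\le\delta/20$ so small that $cn/\log n\le\delta N$. It suffices to treat $L$ queries and a $\zeta$-oracle. We have $1/|\mathcal C|\le\kappa$, and two fixed distinct codewords agree on $R$ with probability at most $(1-\delta)^k\le\kappa$.

*The entropy for a fixed set.* For $B\subseteq U$, draw $X_B$, and then draw $X^1,\dots,X^\ell$ independently from the law of $X$ given $X_B$. Put
$$Q_B(\lambda)=\mathbb E\,h\Big(\frac1\ell\sum_{r=1}^\ell g_\lambda(X^r)\Big).$$
If $\hat p$ is the mean of $\ell$ independent Bernoulli$(p)$ variables, then $h(p)-\mathbb Eh(\hat p)=\mathbb E D(\hat p\|p)$. This lies in $[0,1/\ell]$, because divergence is at most $\chi^2$-divergence. Hence
$$|H(Y|X_B)-Q_B(\lambda)|\le1/\ell. \tag{C.1}$$

Let $G(B)$ be the mean of $Q_B(\lambda)$ over a *uniformly random* labeling. We claim that, for the planted labeling,
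$$\mathbb E\big(Q_B(\lambda)-G(B)\big)^2\le3\ell^2\kappa. \tag{C.2}$$
Write the square as the mean of $(h_1-G(B))(h_2-G(B))$, where $h_1,h_2$ are the empirical entropies of two independent $\ell$-tuples. This product lies in $[-\frac12,\frac12]$.

For a uniform labeling and fixed tuples, $h_1$ and $h_2$ are independent unless the tuples share a codeword. They share one with probability at most $\ell^2\kappa$, so the mean square is at most $\ell^2\kappa$ in the uniform case. For the planted labeling, the $2\ell$ labels have the same law as in the uniform case unless two distinct codewords among them agree on $R$. This has probability at most $2\ell^2\kappa$, and (C.2) follows.

*Adaptive queries.* The oracle answers $G(\emptyset)-G(B)$ if this is within $\zeta$ of $f(B)$, and answers $f(B)$ otherwise.

Fix the coins of the algorithm, and consider an ideal run. In it, every oracle query $B$ is answered by $G(\emptyset)-G(B)$. A query to $g$ is answered by 0 outside the code, by a fresh fair bit at a new codeword, and consistently at a repeated codeword. Let $W$ be the set of queried codewords. Let $\mathcal B$ consist of the queried sets, the output set and $\emptyset$.

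Draw $R$ and a uniform function $\phi^\circ$ independently of the ideal run. Except with probability $L^2\kappa$, the words of $W$ have distinct restrictions to $R$. On this event, obtain $\phi$ by overwriting $\phi^\circ$ at those restrictions with the answered bits. This is the usual lazy sampling of $\phi$. It couples the ideal run with a run that uses the planted labels and the same oracle answers, and the two runs coincide on this event.

The sets in $\mathcal B$ are independent of $(R,\phi^\circ)$, so (C.2) applies to them before the overwriting. The overwriting changes $g(X)$ only if $\sigma\in\mathcal C$ agrees on $R$ with a word of $W$. The expected probability of this is at most $L(1/|\mathcal C|+\kappa)\le2L\kappa$. Each $X^r$ has the law of $X$, so $Q_B$ changes by at most $2\ell L\kappa$ in expectation.

On the above event, the error $|H(Y|X_B)-G(B)|$ of each $B\in\mathcal B$ therefore has expectation at most
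$$1/\ell+\ell\sqrt{3\kappa}+2\ell L\kappa=O(\kappa^{1/4}).$$
By Markov's inequality and a union bound,
$$|H(Y|X_B)-G(B)|\le\zeta/2\qquad\text{for all }B\in\mathcal B, \tag{C.3}$$
except with probability $L^2\kappa+O(L\kappa^{1/4}/\zeta)=o(1)$. When the restrictions are distinct and (C.3) holds, the actual oracle gives the ideal answers, so the actual run equals the ideal run.

*The output.* Let $|A|\le\delta N$. Two copies of $X$ that are conditionally independent given $X_A$ yield the same codeword with probability
$$\sum_{x_A}\sum_{w\in\mathcal C}\Pr(X_A=x_A,\sigma=w)\Pr(\sigma=w\mid X_A=x_A)\le\frac{2^{|A|}}{|\mathcal C|}.$$
Under a uniform labeling, the product $(2g_\lambda(x)-1)(2g_\lambda(x')-1)$ has mean zero unless $x$ and $x'$ yield the same codeword or both fall outside the code. Since $h(p)\ge(1-(2p-1)^2)\log2$,
$$G(A)\ge\Big(1-\frac1\ell-n^{-3}-\frac{2^{|A|}}{|\mathcal C|}\Big)\log2=\log2-o(1).$$
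By (C.3), the output satisfies $H(Y|X_A)\ge\log2-o(1)$. As $H(Y|X_A)\le H(Y)\le\log2$, we get $f(A)=o(1)$ and $f(B^*)\ge H(Y)-n^{-2}=\log2-o(1)$. ∎

## Appendix D. Example Where Stretch One Is NP-Hard

Fix any $\beta>0$, and put $t=\tanh\beta$. Two uniform signs with correlation $r$ have mutual information
$$\iota(r)=\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}.$$
Given a graph $(V,E)$, take independent pairs $(X_v,X_v')$, $v\in V$, each with interaction $\beta$ and no fields.

Let $Y=(W,Y_W)$, where the index $W$ is independent of the features and is drawn in proportion to the following weights. Each pair $(X_v,X_v')$ is a component $Y_w$ of weight 1. For each edge $uv$, the products $X_uX_v'$ and $X_u'X_v$ are components of weight $\omega=\iota(t)/(8|E|)$. With $Z$ the total weight, $Zf(B)$ is the weighted sum of the $I(Y_w\wedge X_B)$, and is explicitly computable.

Choose $Z\gamma=\log2-\iota(t)/2$. Selecting zero, one or two features of a pair contributes $0$, $\iota(t)/2$ or $0$ to $Zf_\gamma$, apart from the edge terms. The edge terms are non-negative and total less than $\iota(t)/4$. An optimal set therefore contains exactly one feature from each pair, and so defines a cut of the graph.

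An uncut edge contributes $2\omega\iota(t)$, and a cut edge contributes $\omega(\iota(1)+\iota(t^2))$. The latter is larger by
$$\omega\sum_{j\ge1}\frac{(1-t^{2j})^2}{2j(2j-1)}>0.$$
The optimal sets are thus the maximum cuts, and every other set is worse by an inverse-polynomial amount. Finding a $(1,\epsilon)$-solution for inverse-polynomial $\epsilon$ is therefore NP-hard, even when the features are dependent only in pairs.
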